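\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qlc}{\mathcal{Q}^{\mathrm{lc}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTlc}{\mathrm{OPT}^{\mathrm{lc}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{asm}{Assumption}
\newtheorem{cor}{Corollary}

\begin{document}

\title{On the Complexity of Mean-Field R\'enyi Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

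\begin{abstract}
Mean-field variational inference is tractable for log-concave targets because its Kullback--Leibler objective is convex along transport maps. This convexity is lost for the R\'enyi divergence of order $\alpha\in(0,1)$. We show that the problem can still be solved in randomized polynomial time, with no smoothness or strong convexity assumption. For every $\alpha$, the output is $\eps$-optimal among products of log-concave densities. When $\alpha/(1-\alpha)$ is an integer, as it is for the Hellinger distance, the output is $\eps$-optimal among all product densities. Corresponding guarantees follow for entropically regularized variational inference. The algorithm is coordinate ascent with truncated tails. Its analysis rests on a Pr\'ekopa-type theorem: the best value attainable by log-concave factors supported in a box is a convex function of the endpoints of the box.
\end{abstract}

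\maketitle

\section{Introduction}
\label{sec:intro}

In a Bayesian model, the prior and the likelihood combine into a posterior density $\pi(x)\propto e^{-V(x)}$ for a latent vector $x\in\R^d$. The potential $V$ is easy to evaluate, but $\pi$ itself is hard to store and to manipulate. \textit{Variational inference (VI)} \cite{blei} summarizes $\pi$ by the nearest member of a simple family. In \textit{mean-field VI (MFVI)} that family is the set $\Q$ of product densities $q(x)=\prod_{i=1}^d q_i(x_i)$.

The summary depends on how nearness is measured. The usual choice, $\KL(q\|\pi)$, tends to give factors that are too narrow. A standard remedy \cite{minka,liturner} is the R\'enyi divergence of order $\alpha\in(0,1)$,
\[
D_\alpha(q\|\pi)=-\frac1{1-\alpha}\log\int q^\alpha\pi^{1-\alpha}.
\]
The limit $\alpha\to1$ is ordinary MFVI, and $\alpha=1/2$ amounts to minimizing the Hellinger distance. Let $\Qlc\subset\Q$ consist of the products with log-concave factors, and put
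\begin{equation}\label{eq:opt}
\OPT_\alpha=\inf_{q\in\Q}D_\alpha(q\|\pi),\qquad
\OPTlc_\alpha=\inf_{q\in\Qlc}D_\alpha(q\|\pi).
\end{equation}

For $\alpha=1$ and convex $V$, the objective is convex along coordinatewise optimal transport, and efficient algorithms are built on this fact. For $\alpha<1$ it fails in the simplest example. If $\pi=N(0,1)$ and $q=N(0,\sigma^2)$, then $D_\alpha(q\|\pi)$ grows like $\frac{\alpha}{1-\alpha}\log\sigma$, so it is not convex in $\sigma$. We ask whether log-concavity of the target nevertheless makes \eqref{eq:opt} solvable in polynomial time.

\textbf{Contributions:} We answer this question as follows.
\begin{itemize}
\item Theorem~\ref{thm:main} gives a randomized algorithm that returns $q\in\Qlc$ with $D_\alpha(q\|\pi)\le\OPTlc_\alpha+\eps$. It needs only evaluations of a convex $V$. Its running time is polynomial in $d$, $1/\eps$, $1/\alpha$, $1/(1-\alpha)$ and a growth constant of $V$.
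\item Theorem~\ref{thm:convex} provides the convexity that makes this possible. The optimal value over log-concave products supported in $\prod_i[a_i,b_i]$ is convex in $(a,b)$, and its gradient is given by the densities of the optimal factors at the endpoints.
\item Theorem~\ref{thm:tree} shows that $\OPTlc_\alpha=\OPT_\alpha$ for $\alpha=\frac12,\frac23,\frac34,\dots$, so the unrestricted problem is solved at these orders. Corollary~\ref{cor:main} deduces polynomial-time algorithms for the best rank-one approximation of $\sqrt\pi$, and for the entropically regularized VI of \cite{wublei} at every positive integer regularization strength.
\end{itemize}

The results have two limitations. When $\lambda=\alpha/(1-\alpha)$ is not an integer, we do not prove that log-concave factors are optimal in $\Q$. We prove only that they lose at most a factor $\lceil\lambda\rceil/\lambda$. Also, the degree of our polynomial is large, so the theorem establishes tractability and does not give a practical running time.

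\textbf{Prior Work:} For $\alpha=1$ and log-concave targets, convergence rates for coordinate ascent are proved in \cite{arnese,lavenant}, and \cite{jiang} gives polynomial guarantees for smooth, strongly log-concave targets. All three use transport convexity. For $\alpha<1$, the algorithms of \cite{daudel} decrease the objective monotonically, and \cite{margossian} characterizes the solution when the target and the factors are Gaussian.

For $d=2$, the value $\OPT_\alpha$ is a multiple of the dependence measure of \cite{lapidoth}. Alternating minimization computes it at a linear rate when $\alpha<1/2$ in our convention \cite{tsai}, but can stop at a suboptimal point of a general distribution when $\alpha>1/2$ \cite{burri}. In dimension $d$, the elementary concavity of $\int q^\alpha\pi^{1-\alpha}$ in the factors covers only $\alpha\le1/d$. The closest computational work is \cite{wublei}, whose objective is equivalent to \eqref{eq:opt}. Its algorithm fixes the marginals and optimizes their coupling, at a cost exponential in $d$ unless the model has special structure such as bounded treewidth. We know of no earlier polynomial-time guarantee for general log-concave targets at any fixed $\alpha\in(0,1)$.

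Our proofs adapt several known techniques. The second-order estimate uses the $L^2$ method \cite{helffer} in a Hessian metric, as in \cite{kolesnikov}. Keeping the derivative term of that method and bounding it by a second variance inequality is an idea from \cite{cfm}. The calculation with marginals is related to \cite{bbn}. The proof of Theorem~\ref{thm:tree} combines the coupling argument of \cite{funaki} with the familiar correspondence between fixed points and Markov fields on trees; see, e.g., \cite{lackerzhang}.

\textbf{Organization:} Sec.~\ref{sec:forms} relates three forms of the objective, and Sec.~\ref{sec:formulation} sets up coordinate ascent on a box. The convexity theorem is in Sec.~\ref{sec:convex}, the algorithm in Sec.~\ref{sec:algorithm}, and the comparison with arbitrary factors in Sec.~\ref{sec:tree}. Appendix~\ref{app:background} states the published results (F1)--(F5) that we use. Appendix~\ref{app:proofs} contains the proofs of the lemmas.

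\section{Forms of the R\'enyi Objective}
\label{sec:forms}

Throughout, $d\ge2$, $\beta=1-\alpha$ and $\lambda=\alpha/\beta$. For $q\in\Q$, define the unnormalized objective and the \emph{tilted density} by
\[
F_V(q)=-\frac1\beta\log\int q^\alpha e^{-\beta V},\qquad
\nu^q\propto q^\alpha e^{-\beta V}.
\]
Then $D_\alpha(q\|\pi)=F_V(q)+\log\int e^{-V}$, so it suffices to minimize $F_V$. We will often use the bound
\begin{equation}\label{eq:lip}
|F_V(q)-F_{V'}(q)|\le\sup_{\supp q}|V-V'|.
\end{equation}

A second form is \emph{entropically regularized VI}, or $\Xi$-VI \cite{wublei}. It minimizes, over joint densities $\nu$ with marginals $\nu_i$,
\[
X_\lambda(\nu)=\KL(\nu\|\pi)+\lambda\,\KL\bigl(\nu\,\|\,\textstyle\prod_i\nu_i\bigr).
\]
Expanding the logarithms gives
\[
\KL(\nu\|\pi)+\lambda\,\KL(\nu\|q)=D_\alpha(q\|\pi)+\beta^{-1}\KL(\nu\|\nu^q).
\]
Since $\prod_i\nu_i$ minimizes $\KL(\nu\|q)$ over $\Q$, it follows that
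\begin{equation}\label{eq:xi}
X_\lambda(\nu^q)\le D_\alpha(q\|\pi),\qquad
X_\lambda(\nu)\ge D_\alpha\bigl(\textstyle\prod_i\nu_i\,\|\,\pi\bigr).
\end{equation}

A third form appears at $\alpha=1/2$, where $\langle\sqrt q,\sqrt\pi\rangle_{L^2}=e^{-D_{1/2}(q\|\pi)/2}$. Problem \eqref{eq:opt} then asks for the unit rank-one function $f_1(x_1)\cdots f_d(x_d)$ best aligned with $\sqrt\pi$. For general tensors, the best rank-one approximation is NP-hard to find \cite{hillar}.

\section{R\'enyi MFVI Formulation}
\label{sec:formulation}

We first work with smooth potentials and bounded supports. Both restrictions are removed in Sec.~\ref{sec:general}.

\begin{definition}[{\bf Regular potential}]
A function $V\in C^2(\R^d)$ is regular if $\nabla^2V$ is locally Lipschitz and $\nabla^2V\succeq\mu I$ for some $\mu>0$.
\end{definition}

Let $V$ be regular, and let $q\in\Q$ have bounded support. The potential seen by coordinate $i$ is
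\[
S_i^q(t)=-\frac1\beta\log\int e^{-\beta V(t,x_{-i})}\prod_{j\ne i}q_j(x_j)^\alpha\,dx_{-i}.
\]
With moments taken under the normalized integrand,
\begin{equation}\label{eq:derivs}
(S_i^q)'=\E\,\partial_iV,\qquad
(S_i^q)''=\E\,\partial_i^2V-\beta\Var(\partial_iV).
\end{equation}
Applying (F1) to the convex function $V-\mu x_i^2/2$ shows that
\begin{equation}\label{eq:prekopa}
(S_i^q)''\ge\mu\qquad\text{if }q\in\Qlc.
\end{equation}
If $q_i$ is supported in a compact interval $J$ and $p\propto e^{-S_i^q}\one_J$, then
\begin{equation}\label{eq:coord}
F_V(q)=-\frac1\beta\log\int q_i^\alpha e^{-\beta S_i^q}
=D_\alpha(q_i\|p)-\log\int_Je^{-S_i^q}.
\end{equation}
Thus $p$ is the unique best factor supported in $J$. Replacing $q_i$ by $p$ is one step of \emph{coordinate ascent}.

\begin{definition}[{\bf Stationary point}]
Let $B=\prod_i[a_i,b_i]$ with $a_i<b_i$. A density $q\in\Q$ is stationary on $B$ if $q_i\propto e^{-S_i^q}\one_{[a_i,b_i]}$ for all $i$.
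\end{definition}

The $i$th marginal of $\nu^q$ is proportional to $q_i^\alpha e^{-\beta S_i^q}$. So a product density that is positive exactly on $B$ is stationary if and only if $\nu^q$ has marginals $q_1,\dots,q_d$.

\begin{proposition}\label{pro:exist}
The infimum of $F_V$ over the members of $\Q$ supported in $B$ is attained at a stationary point on $B$. The same holds with $\Qlc$ in place of $\Q$.
\end{proposition}

\begin{proof}
A sweep of coordinate ascent on $B$ does not increase $F_V$, and it preserves $\Qlc$ by \eqref{eq:prekopa}. By \eqref{eq:derivs}, after the sweep each $\log q_i$ is Lipschitz on $[a_i,b_i]$ with constant $\max_B|\nabla V|$. In either family, such products form a compact set in the uniform norm, on which $F_V$ is continuous. A minimizer therefore exists, and it is stationary by \eqref{eq:coord}.
\end{proof}

\section{R\'enyi MFVI: Convexity in the Support}
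\label{sec:convex}

For regular $V$, we study the function
\[
\Lambda_V(B)=\min\{F_V(q):q\in\Qlc,\ \supp q\subset B\}.
\]

\subsection{A Second-Order Inequality}

Fix $q\in\Qlc$ stationary on $B$. On $B$, write $q_i=e^{-U_i}$ and $\nu^q=e^{-W}$. Then $W=\beta V+\alpha\sum_iU_i$ up to a constant, and each $U_i''$ is positive and Lipschitz. In particular, the Hessian of $W$ dominates the Hessians of its own marginals:
\begin{equation}\label{eq:dom}
\nabla^2W\succeq\alpha\,\mathrm{diag}(U_1'',\dots,U_d'').
\end{equation}
Let $\E$ denote expectation under $\nu^q$, and let $P_i\phi=\E[\phi\mid x_i]$. The first lemma turns \eqref{eq:dom} into a bound on derivatives of conditional expectations.

\begin{lemma}\label{lem:cond}
For every $\phi\in H^1(B)$ and every $i$,
\[
\alpha\,\E\bigl[((P_i\phi)')^2\bigr]\le\sum_j\E\Bigl[\frac{U_i''}{U_j''}(\partial_j\phi)^2\Bigr].
\]
\end{lemma}

The second lemma concerns the quadratic form
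\[
\A(g)=\E g^2-\alpha\sum_i\E(P_ig)^2.
\]
Jensen's inequality alone makes $\A$ nonnegative only for $\alpha\le1/d$.

\begin{lemma}\label{lem:second}
Let $g\in L^2(B)$ satisfy $\E g=0$. Then $\A(g)>0$ unless $g=0$. Moreover, for every vector field of the form $s_i(x)=c_i+\sigma_ix_i$,
\begin{equation}\label{eq:second}
\A(g)+2\beta\,\E[g\,s\cdot\nabla V]+\beta\,\E[s^T\nabla^2V s]+\beta|\sigma|^2\ge0.
\end{equation}
\end{lemma}

The proofs are in Secs.~\ref{sec:pf-cond} and~\ref{sec:pf-second}.

\subsection{Convexity of the Optimal Value}

\begin{theorem}\label{thm:convex}
Let $V$ be regular and $\alpha\in(0,1)$. Each box $B=\prod_i[a_i,b_i]$ carries exactly one stationary point $q\in\Qlc$, and $F_V(q)=\Lambda_V(B)$. The function $\Lambda_V$ is convex in $(a,b)$, with
\[
\partial_{a_i}\Lambda_V=q_i(a_i),\qquad \partial_{b_i}\Lambda_V=-q_i(b_i).
\]
\end{theorem}

\begin{proof}
Write $\theta=(a,b)$ and substitute $x_i=a_i+(b_i-a_i)u_i$. The problem on $B$ becomes the problem on $[0,1]^d$ with potential
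\[
V_\theta(u)=V(x)-\sum_i\log(b_i-a_i).
\]
Let $\mathcal X=(C[0,1]/\R)^d$, with norm $\max_i\osc f_i$. For $Q\in\mathcal X$, let $\Phi(\theta,Q)\in\mathcal X$ list the functions $S_i$ formed from $V_\theta$ and the factors $e^{-Q_j}$. The map $\Phi$ is $C^2$, and the log-concave stationary points are its fixed points with convex components. Its derivative in $Q$ is
\[
(D_Q\Phi\,f)_i=\frac\alpha\beta\sum_{j\ne i}P_if_j,
\]
where $P_i$ refers to the corresponding tilted density. This operator has continuous kernels, so it is compact.

\emph{Nondegeneracy.} At a convex fixed point, suppose that $f=D_Q\Phi\,f$. Center each $f_i$ and set $g=\sum_if_i$. Then $f_i=\alpha P_ig$, so $g=\alpha\sum_iP_ig$ and $\A(g)=0$. Lemma~\ref{lem:second} gives $g=0$, hence $f=0$. By the Fredholm alternative, $I-D_Q\Phi$ is invertible. The fixed point therefore extends to a locally unique $C^2$ branch in $\theta$. The branch stays convex near its base point, because \eqref{eq:prekopa} holds there and $\Phi$ is continuous into $(C^2[0,1]/\R)^d$ by \eqref{eq:derivs}.

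\emph{Uniqueness.} As $\theta$ ranges over a compact set, the convex fixed points are uniformly Lipschitz and form a compact set. Together with nondegeneracy, this shows that their number is finite and locally constant in $\theta$. It is constant, since $\{\theta:a_i<b_i\text{ for all }i\}$ is connected.

For any $Q$, the conditional densities of $u_{-i}$ at two values of $u_i$ have ratio at most $e^{2\beta\osc_BV}$. Hence $\|D_Q\Phi\|\le\lambda d\,(e^{2\beta\osc_BV}-1)$, and $\Phi(\theta,\cdot)$ is a contraction when $B$ is small. So every box has at most one convex fixed point. Proposition~\ref{pro:exist} supplies one, and it is the minimizer.

\emph{Derivatives.} Move $\theta$ along a line at constant speed. At fixed $u$, the velocity $s=\dot x$ has the form $s_i=c_i+\sigma_ix_i$, with $\sigma_i=(\dot b_i-\dot a_i)/(b_i-a_i)$. Therefore
\[
\dot V_\theta=s\cdot\nabla V-\sum_i\sigma_i,\qquad
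\ddot V_\theta=s^T\nabla^2Vs+|\sigma|^2.
\]
Perturbing $Q_i$ by $f_i$ and renormalizing changes $F$ at the rate $\lambda\int f_i\,(\nu^q_i-q_i)$, which is zero at a stationary point. Thus $\dot\Lambda_V=\E\dot V_\theta$. Since $P_i\partial_iV=U_i'$,
\[
\dot\Lambda_V=\sum_i\int_{a_i}^{b_i}(s_iU_i'-s_i')\,q_i
=\sum_i\bigl(\dot a_i\,q_i(a_i)-\dot b_i\,q_i(b_i)\bigr).
\]

Let $g$ be the time derivative of the logarithm of the tilted density in the variable $u$. Then $\E g=0$, and the logarithm of the $i$th marginal has derivative $P_ig$. Differentiating the stationarity relation gives
\[
g=-\beta\dot V_\theta+\alpha\sum_iP_ig+\text{const},
\]
so $\A(g)=-\beta\,\E[g\dot V_\theta]$. Consequently
\[
\beta\ddot\Lambda_V=\beta\,\E\ddot V_\theta+\beta\,\E[g\dot V_\theta]
=\A(g)+2\beta\,\E[g\dot V_\theta]+\beta\,\E\ddot V_\theta,
\]
which is nonnegative by \eqref{eq:second}.
\end{proof}

\section{R\'enyi MFVI: A Polynomial-Time Algorithm}
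\label{sec:algorithm}

Uniqueness of the stationary point gives no bound on running time, since a descent method may slow down far from that point. We need to show that \emph{approximately} stationary points are nearly optimal. Our approach is to view such a point as exactly stationary for a perturbed potential.

The perturbed potential must be convex, which requires pointwise control of second derivatives. The objective gives very little control in the tails of a factor. We therefore cut the tails off, and use Theorem~\ref{thm:convex} to bound what is lost.

Let $C=[-1,1]^d$ and $\|f\|_{C^2(J)}=\max_{0\le k\le2}\sup_J|f^{(k)}|$. The next two subsections use the following assumption.

\begin{asm}\label{asm:smooth}
The potential $V$ is $C^3$, and $\nabla^2V\succeq I/M$ on $\R^d$. On $[-2,2]^d$ we have $|\partial_i^kV|\le M$ for all $i$ and $0\le k\le3$. Here $M\ge\max\{d,1/\alpha,1/\beta\}$, and $M$ exceeds a large absolute constant.
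\end{asm}

Differentiating \eqref{eq:derivs} gives
\[
(S_i^q)'''=\E\,\partial_i^3V-3\beta\Cov(\partial_i^2V,\partial_iV)+\beta^2\,\E(\partial_iV-\E\,\partial_iV)^3.
\]
So for $q\in\Qlc$ supported in $C$, on $[-2,2]$ we have
\begin{equation}\label{eq:Sbounds}
|(S_i^q)'|\le M,\qquad 1/M\le(S_i^q)''\le M,\qquad |(S_i^q)'''|\le M^4.
\end{equation}

\subsection{A Certificate of Near-Optimality}

\begin{proposition}\label{pro:cert}
Let $q_i=e^{-Q_i}\one_{J_i}$, where $J_i=[a_i,b_i]\subset[-1,1]$ and $Q_i$ is convex with Lipschitz second derivative. Suppose that there are constants $c_i$ with
\[
\|S_i^q-Q_i-c_i\|_{C^2(J_i)}\le\zeta\le\frac1{2M}\qquad\text{for all }i.
\]
Then
\[
F_V(q)\le\Lambda_V(C)+6d\zeta+2\sum_i\bigl[(1+a_i)\,q_i(a_i)+(1-b_i)\,q_i(b_i)\bigr].
\]
\end{proposition}

\begin{proof}
Put $f_i=S_i^q-Q_i-c_i$ on $J_i$. Extend $f_i$ to $\R$ by its quadratic Taylor polynomials at the two endpoints. Then $|f_i''|\le\zeta$ on $\R$ and $|f_i|\le5\zeta$ on $[-1,1]$. Hence
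\[
\widetilde V(x)=V(x)-\alpha\sum_if_i(x_i)
\]
is regular, and $|\widetilde V-V|\le5d\zeta$ on $C$.

The marginals of $\nu^q$ are $\tilde q_i=q_ie^{-\beta f_i}/z_i$, with $|\log z_i|\le\beta\zeta$. They are log-concave by (F1), and $\tilde q_i\le2q_i$. For $\tilde q=\prod_i\tilde q_i$ we have the identity
\[
\tilde q^{\,\alpha}e^{-\beta\widetilde V}=q^\alpha e^{-\beta V}\prod_iz_i^{-\alpha}.
\]
So the tilted density of $\tilde q$ under $\widetilde V$ is $\nu^q$, whose marginals are the $\tilde q_i$. Thus $\tilde q$ is stationary for $\widetilde V$ on $B=\prod_iJ_i$. By Theorem~\ref{thm:convex},
\[
\Lambda_{\widetilde V}(B)=F_{\widetilde V}(\tilde q)=F_V(q)+\lambda\sum_i\log z_i\ge F_V(q)-d\zeta.
\]
The tangent inequality for the convex function $\Lambda_{\widetilde V}$ gives
\[
\Lambda_{\widetilde V}(C)\ge\Lambda_{\widetilde V}(B)-\sum_i\bigl[(1+a_i)\,\tilde q_i(a_i)+(1-b_i)\,\tilde q_i(b_i)\bigr].
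\]
Finally, $\Lambda_V(C)\ge\Lambda_{\widetilde V}(C)-5d\zeta$ by \eqref{eq:lip}.
\end{proof}

\subsection{Truncated Coordinate Ascent}

Set $\eta=M^{-3}$ and $\delta=M^{-100}$. The algorithm decreases the penalized objective
\begin{equation}\label{eq:pen}
F_V(q)+\eta\sum_i|\supp q_i|,
\end{equation}
where $|\cdot|$ denotes length. It starts from the uniform density on $C$ and visits $i=1,\dots,d$ cyclically. A visit has three steps.

\begin{enumerate}[leftmargin=*]
\item Compute a $C^2$ cubic spline $\widetilde S$ with $\|\widetilde S-S_i^q\|_{C^2([-1,1])}\le\delta$. It is convex by \eqref{eq:Sbounds}. For densities $p$ and intervals $J$ in $[-1,1]$, define
\[
\Gamma(p)=-\frac1\beta\log\int p^\alpha e^{-\beta\widetilde S}+\eta|\supp p|,
\qquad p_J\propto e^{-\widetilde S}\one_J.
\]
\item Find an interval $J$ with $\Gamma(p_J)\le\min_{J'}\Gamma(p_{J'})+\delta$ and
\begin{equation}\label{eq:edge}
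p_J\ge\eta/2\ \text{ on }J,\qquad
p_J\le2\eta\ \text{ on }\partial J\setminus\{-1,1\}.
\end{equation}
\item Compute $\Gamma(q_i)-\Gamma(p_J)$ to within $\delta$. If the result exceeds $4\delta$, replace $q_i$ by $p_J$.
\end{enumerate}
The algorithm stops after a full sweep with no replacement.

The interval required in Step 2 exists. For $J=[a,b]$ we have
\[
\Gamma(p_J)=-\log\int_a^be^{-\widetilde S}+\eta(b-a).
\]
This tends to infinity as $b-a\to0$, and its derivative in $b$ is $\eta-p_J(b)$. At a minimizer, $p_J(b)=\eta$ if $b<1$, and $p_J(b)\ge\eta$ if $b=1$. The left endpoint behaves in the same way, and log-concavity gives $p_J\ge\eta$ on $J$.

The lower bound in \eqref{eq:edge} makes the objective sensitive to a factor on its whole support. This gives the next lemma, proved in Sec.~\ref{sec:pf-stop}.

\begin{lemma}\label{lem:stop}
When the algorithm stops, $q$ satisfies the hypotheses of Proposition~\ref{pro:cert} with $\zeta=M^{-3}$.
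\end{lemma}

\begin{proposition}\label{pro:alg}
The algorithm stops within $3M/\delta+1$ sweeps, and its output satisfies $F_V(q)\le\Lambda_V(C)+1/M$.
\end{proposition}

\begin{proof}
A replacement decreases $\Gamma$ by at least $3\delta$. Using $S_i^q$ in place of $\widetilde S$ changes each value of $\Gamma$ by at most $\delta$. By \eqref{eq:coord}, a replacement therefore decreases \eqref{eq:pen} by at least $\delta$. The initial value of \eqref{eq:pen} is at most $M-d\log2+2d\eta$. By H\"older's inequality, it is always at least $-M-d\log2$. So there are at most $3M/\delta$ replacements.

Every factor satisfies \eqref{eq:edge}, including a factor that is still uniform. Lemma~\ref{lem:stop} and Proposition~\ref{pro:cert} bound the final error by $6dM^{-3}+8d\eta\le1/M$.
\end{proof}

We count arithmetic operations on real numbers and evaluations of the potential. The only high-dimensional task in a visit is the integration of log-concave functions.

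\begin{lemma}\label{lem:implement}
Put $h=\delta M^{-5}$. Suppose that we can evaluate a convex, $M$-Lipschitz function $\widehat V$ on $[-2,2]^d$ with $|\widehat V-V|\le h^3/2$. Then a visit can be carried out, with probability at least $1-\gamma$, in time polynomial in $M$ and $\log(1/\gamma)$.
\end{lemma}

The proof is in Sec.~\ref{sec:pf-implement}.

\subsection{General Log-Concave Targets}
\label{sec:general}

\begin{asm}\label{asm:growth}
The potential $V:\R^d\to\R$ is convex and can be evaluated. For a known $A\ge1$ and all $x\in\R^d$,
\[
|x|/A-A\le V(x)\le A(1+|x|^2).
\]
\end{asm}

This covers logistic, probit, hinge and squared losses with Gaussian or Laplace priors.

\begin{theorem}\label{thm:main}
Let $\alpha,\eps,\gamma\in(0,1)$, and suppose that Assumption~\ref{asm:growth} holds. There is a randomized algorithm that, with probability at least $1-\gamma$, returns $q\in\Qlc$ with
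\[
D_\alpha(q\|\pi)\le\OPTlc_\alpha+\eps.
\]
Its running time is polynomial in $d$, $A$, $1/\alpha$, $1/(1-\alpha)$, $1/\eps$ and $\log(1/\gamma)$. Each factor of $q$ is the exponential of a cubic spline on an interval.
\end{theorem}

\begin{proof}
Let $N$ be the maximum of $d,A,1/\alpha,1/\beta,1/\eps$ and a large absolute constant.

\emph{Truncation.} Put $Z=\sup_{q\in\Qlc}\int q^\alpha e^{-\beta V}$. The uniform density on $[-\frac12,\frac12]^d$ shows that $Z\ge e^{-\beta N^2}$. Let $R=N^4$ and $K=[-R,R]^d$. Then
\[
\int_{K^c}e^{-V}\le e^{A-R/(2A)}\int e^{-|x|/(2A)}dx
\le e^{A-R/(2A)}(4A\sqrt d)^d\le e^{-N^3/3}.
\]
By H\"older's inequality, every density $q$ satisfies
\[
\int_{K^c}q^\alpha e^{-\beta V}\le e^{-\beta N^3/3}\le Ze^{-N^2/4}.
\]
Conditioning $q$ on $K$ preserves $\Qlc$ and does not decrease $\int_Kq^\alpha e^{-\beta V}$. Restricting supports to $K$ thus raises the infimum of $F_V$ by at most $-\beta^{-1}\log(1-e^{-N^2/4})\le\eps/4$. Up to an additive constant, the restricted problem is the problem on $C$ for $V_1(u)=V(Ru)$.

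\emph{Smoothing.} The function $V_1$ is convex and bounded by $N^{O(1)}$ on $[-4,4]^d$. It is therefore $L$-Lipschitz on $[-3,3]^d$, for a known $L$ with $1\le L\le N^{O(1)}$. Let $Y$ have independent coordinates, each the average of five independent uniform variables on $[-1,1]$. The density of $Y$ is $C^3$. Define
\[
V_2(u)=\E\,V_1(u+rY)+\frac{\eps}{16d}|u|^2,\qquad r=\frac{\eps}{16L\sqrt d}.
\]
Then $|V_2-V_1|\le\eps/8$ on $C$. Differentiating the smoothing kernel shows that $V_2$ satisfies Assumption~\ref{asm:smooth} with some $M=N^{O(1)}$. We take $M\ge\max\{L+1,2/\eps\}$.

\emph{Evaluation.} Replace the expectation in $V_2$ by an average over $n$ independent copies of $Y$. The resulting function $\widehat V$ is convex and $M$-Lipschitz on $[-2,2]^d$. Apply Hoeffding's inequality on an $h^3/(8M)$-net of that cube, which can be chosen with $e^{O(d\log M)}$ points. For $n$ polynomial in $M$ and $\log(2/\gamma)$, we get $|\widehat V-V_2|\le h^3/2$ on the cube with probability at least $1-\gamma/2$.

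Now apply Proposition~\ref{pro:alg} and Lemma~\ref{lem:implement} to $V_2$. Divide the remaining failure probability among the polynomially many visits, and halt if the bound on their number is exceeded. The total error is at most $\eps/4+2\cdot\eps/8+1/M\le\eps$.
\end{proof}

\section{R\'enyi MFVI: Arbitrary Factors}
\label{sec:tree}

It remains to compare $\Qlc$ with $\Q$. When $\lambda$ is an integer, every stationary point defines a Markov field on a tree whose interactions are convex. This holds whether or not its factors are log-concave.

\begin{theorem}\label{thm:tree}
Let $V:\R^d\to\R$ be convex, with $e^{-V}$ integrable. If $\lambda=\alpha/(1-\alpha)$ is an integer, then $\OPTlc_\alpha=\OPT_\alpha$.
\end{theorem}

\begin{proof}
Conditioning $q\in\Q$ on boxes that increase to $\R^d$ gives objective values converging to $F_V(q)$. On a box, $V$ is a uniform limit of regular potentials. By \eqref{eq:lip} and Proposition~\ref{pro:exist}, it suffices to show that, for regular $V$, any two stationary points $q,q'\in\Q$ on a box $B$ coincide.

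Let $k=\lambda+1$, so that $k\alpha=k-1$. Consider the infinite bipartite tree in which each \emph{factor node} $f$ is adjacent to one \emph{variable node} of each type $1,\dots,d$, and each variable node $v$ is adjacent to $k$ factor nodes. Let $i(v)$ be the type of $v$, and let $x_f\in B$ list the variables adjacent to $f$. To a finite subtree $T$ that contains all neighbors of its factor nodes, assign the density
\[
\prod_{f\in T}\nu^q(x_f)\prod_{v\in T}q_{i(v)}(x_v)^{1-\deg_Tv}.
\]
These densities are consistent, because $\nu^q$ has marginals $q_i$. They define a random field $X$ that is invariant under type-preserving automorphisms, with $X_f\sim\nu^q$.

Given the variables of all other types, the variables of type $i$ are independent. The conditional density of $X_v$ on $[a_i,b_i]$ is proportional to
\begin{equation}\label{eq:gibbs}
q_i(x_v)^{1-k+k\alpha}\,e^{-\beta\sum_{f\sim v}V(x_f)}=e^{-\beta\sum_{f\sim v}V(x_f)}.
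\end{equation}
The field $X'$ constructed from $q'$ has the same conditional densities.

The invariant couplings of $X$ and $X'$ form a nonempty, weakly compact set. Choose one that minimizes $\E|X_f-X'_f|^2$, a quantity that does not depend on $f$. Fix $i$ and freeze the variables of other types. At each $v$ of type $i$, run
\[
dX_v=-\beta\sum_{f\sim v}\partial_iV(X_f)\,dt+\sqrt2\,dw_v,
\]
with reflection at $a_i$ and $b_i$. The $w_v$ are independent Brownian motions, also independent of $(X,X')$. Run the same equation for $X'_v$, with the same $w_v$. This diffusion preserves \eqref{eq:gibbs}, so at each time $t$ we again have an invariant coupling.

Write $\Delta=X-X'$. The noise cancels in $\Delta_v$, and reflection can only decrease $\Delta_v^2$. By minimality and invariance, for any $f\sim v$,
\[
0\le\E\Delta_v(t)^2-\E\Delta_v(0)^2
\le-2\beta k\int_0^t\E\bigl[\Delta_v\,(\partial_iV(X_f)-\partial_iV(X'_f))\bigr](s)\,ds.
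\]
Divide by $t$, let $t\downarrow0$, and sum over $i$. The minimizing coupling satisfies
\[
\mu\,\E|\Delta_f|^2\le\E\bigl[\Delta_f\cdot(\nabla V(X_f)-\nabla V(X'_f))\bigr]\le0.
\]
Hence $\nu^q=\nu^{q'}$, and taking marginals gives $q=q'$.
\end{proof}

\begin{cor}\label{cor:main}
With probability at least $1-\gamma$, the output $q$ of Theorem~\ref{thm:main} has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $D_\alpha(q\|\pi)\le\frac{\lceil\lambda\rceil}{\lambda}\OPT_\alpha+\eps$.
\item $X_\lambda(\nu^q)\le X_\lambda(\nu)+\eps$ for every density $\nu$ with log-concave marginals. If $\lambda$ is an integer, this holds for every density $\nu$.
\item If $\alpha=1/2$, then $\langle\sqrt q,\sqrt\pi\rangle\ge e^{-\eps/2}\langle f_1\otimes\cdots\otimes f_d,\sqrt\pi\rangle$ for all unit vectors $f_1,\dots,f_d\in L^2(\R)$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\alpha'=\lceil\lambda\rceil/(1+\lceil\lambda\rceil)\ge\alpha$. By (F3), $D_\alpha\le D_{\alpha'}\le\frac{\lceil\lambda\rceil}{\lambda}D_\alpha$. Theorem~\ref{thm:tree} then gives
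\[
\OPTlc_\alpha\le\OPTlc_{\alpha'}=\OPT_{\alpha'}\le\tfrac{\lceil\lambda\rceil}{\lambda}\OPT_\alpha,
\]
which proves (i). Part (ii) follows from Theorems~\ref{thm:main} and~\ref{thm:tree} together with \eqref{eq:xi}. For (iii), use (i) to compare $q$ with the product density $\prod_if_i^2$.
\end{proof}

The integer case of (ii) includes $\lambda=d$, the regularization strength suggested in \cite{wublei}.

\begin{thebibliography}{99}

\bibitem{applegate} D.~Applegate and R.~Kannan. Sampling and integration of near log-concave functions. In \emph{STOC}, 1991.

\bibitem{arnese} M.~Arnese and D.~Lacker. Convergence of coordinate ascent variational inference for log-concave measures via optimal transport. arXiv:2404.08792, 2024.

\bibitem{bbn} K.~Ball, F.~Barthe, and A.~Naor. Entropy jumps in the presence of a spectral gap. \emph{Duke Math. J.}, 119, 2003.

\bibitem{blei} D.~M. Blei, A.~Kucukelbir, and J.~D. McAuliffe. Variational inference: a review for statisticians. \emph{J. Amer. Statist. Assoc.}, 112, 2017.

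\bibitem{bl} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 1976.

\bibitem{burri} L.~Burri. Alternating minimization for computing doubly minimized Petz R\'enyi mutual information. arXiv:2507.05205, 2025.

\bibitem{cfm} D.~Cordero-Erausquin, M.~Fradelizi, and B.~Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.}, 214, 2004.

\bibitem{daudel} K.~Daudel, R.~Douc, and F.~Roueff. Monotonic alpha-divergence minimisation for variational inference. arXiv:2103.05684, 2021.

\bibitem{erven} T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory}, 60, 2014.

\bibitem{funaki} T.~Funaki and H.~Spohn. Motion by mean curvature from the Ginzburg--Landau $\nabla\phi$ interface model. \emph{Comm. Math. Phys.}, 185, 1997.

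\bibitem{gt} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem{helffer} B.~Helffer and J.~Sj\"ostrand. On the correlation for Kac-like models in the convex case. \emph{J. Stat. Phys.}, 74, 1994.

\bibitem{hillar} C.~J. Hillar and L.-H. Lim. Most tensor problems are NP-hard. \emph{J. ACM}, 60, 2013.

\bibitem{jiang} Y.~Jiang, S.~Chewi, and A.-A. Pooladian. Algorithms for mean-field variational inference via polyhedral optimization in the Wasserstein space. arXiv:2312.02849, 2023.

\bibitem{kolesnikov} A.~V. Kolesnikov and E.~Milman. Riemannian metrics on convex sets with applications to Poincar\'e and log-Sobolev inequalities. \emph{Calc. Var. Partial Differential Equations}, 55, 2016.

\bibitem{lackerzhang} D.~Lacker and J.~Zhang. Stationary solutions and local equations for interacting diffusions on regular trees. \emph{Electron. J. Probab.}, 28, 2023.

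\bibitem{lapidoth} A.~Lapidoth and C.~Pfister. Two measures of dependence. \emph{Entropy}, 21, 2019.

\bibitem{lavenant} H.~Lavenant and G.~Zanella. Convergence rate of random scan coordinate ascent variational inference under log-concavity. arXiv:2406.07292, 2024.

\bibitem{liturner} Y.~Li and R.~E. Turner. R\'enyi divergence variational inference. In \emph{NeurIPS}, 2016.

\bibitem{lovasz} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. In \emph{FOCS}, 2006.

\bibitem{margossian} C.~C. Margossian, L.~Pillaud-Vivien, and L.~K. Saul. Variational inference for uncertainty quantification: an analysis of trade-offs. \emph{J. Mach. Learn. Res.}, 26, 2025.

\bibitem{minka} T.~Minka. Divergence measures and message passing. Technical Report MSR-TR-2005-173, Microsoft Research, 2005.

\bibitem{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.

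\bibitem{tsai} C.-E. Tsai, G.-R. Wang, H.-C. Cheng, and Y.-H. Li. Linear convergence in Hilbert's projective metric for computing Augustin information and a R\'enyi information measure. arXiv preprint, 2024.

\bibitem{wublei} B.~Wu and D.~M. Blei. Extending mean-field variational inference via entropic regularization: theory and computation. \emph{J. Mach. Learn. Res.}, 27, 2026.

\end{thebibliography}

\appendix

\section{Background Material}
\label{app:background}

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Pr\'ekopa's theorem} \cite{prekopa}. If $f(t,y)$ is log-concave and integrable in $y$, then $t\mapsto\int f(t,y)\,dy$ is log-concave.

\item \emph{Brascamp--Lieb variance inequality} \cite{bl}. Let $e^{-W}$ be a probability density on a convex body, with $W\in C^2$ and $\nabla^2W\succ0$. Every $C^1$ function $f$ satisfies
\[
\Var f\le\E[\nabla f^T(\nabla^2W)^{-1}\nabla f].
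\]

\item \emph{R\'enyi divergences} \cite{erven}. For $\alpha\in(0,1)$, the divergence $D_\alpha(q\|p)$ is nondecreasing in $\alpha$, and
\[
D_\alpha(q\|p)=\frac{\alpha}{1-\alpha}D_{1-\alpha}(p\|q),\qquad
D_\alpha(q\|p)\ge\frac\alpha2\|q-p\|_1^2.
\]

\item \emph{Elliptic regularity} \cite[Theorem 8.8]{gt}. An $H^1$ weak solution of a uniformly elliptic equation in divergence form, with Lipschitz coefficients and right side in $L^2$, is locally in $H^2$.

\item \emph{Log-concave integration} \cite{applegate,lovasz}. Let $f$ be convex and $L$-Lipschitz on $[0,1]^n$, and given by an evaluation oracle. With probability at least $1-\gamma$, the integral $\int e^{-f}$ can be computed to relative error $\xi$ in time polynomial in $n$, $L$, $1/\xi$ and $\log(1/\gamma)$.
\end{enumerate}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:cond}}
\label{sec:pf-cond}

\begin{proof}
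First let $\phi$ be smooth. Write $x=(t,y)$ with $t=x_i$, and put $\bar\phi=P_i\phi$ and $G=\nabla^2W$. Take all moments conditionally on $t$. Differentiation under the integral sign gives
\[
U_i''=\E W_{tt}-\Var(W_t),\qquad
\bar\phi'=\E\phi_t-\Cov(\phi,W_t).
\]
For $c\in\R$, set $z=c\,\nabla_yW_t-\nabla_y\phi$. Applying (F2) in the variable $y$,
\begin{align*}
c^2U_i''-2c\bar\phi'
&=\E[c^2W_{tt}-2c\phi_t]-\Var(cW_t-\phi)+\Var\phi\\
&\ge\E\bigl[c^2W_{tt}-2c\phi_t-z^TG_{yy}^{-1}z\bigr]\\
&=\E\min_{\xi\in\R^d:\ \xi_i=c}\bigl(\xi^TG\xi-2\,\xi\cdot\nabla\phi\bigr)\\
&\ge-\E[\nabla\phi^TG^{-1}\nabla\phi].
\end{align*}
Choose $c=\bar\phi'/U_i''$ and use \eqref{eq:dom}. This gives
\[
\frac{(\bar\phi')^2}{U_i''}\le\frac1\alpha\sum_j\E\Bigl[\frac{(\partial_j\phi)^2}{U_j''}\Bigr].
\]
Multiply by $\alpha U_i''$ and integrate against $q_i(t)\,dt$. The formula for $\bar\phi'$ shows that $P_i$ is continuous on $H^1$, so the general case follows by density.
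\end{proof}

\subsection{Proof of Lemma \ref{lem:second}}
\label{sec:pf-second}

\begin{proof}
For a vector field $z\in H^1(B;\R^d)$, write $\bar z_i=P_iz_i$ and
\[
\mathcal R(z)=\E\sum_{i,j}\partial_jz_i\,\partial_iz_j-\alpha\sum_i\E(\bar z_i')^2.
\]
Suppose that
\begin{equation}\label{eq:sym}
U_i''\,\partial_jz_i=U_j''\,\partial_iz_j\qquad\text{for all }i,j.
\end{equation}
Then $\partial_jz_i\,\partial_iz_j=(U_i''/U_j'')(\partial_jz_i)^2$. Applying Lemma~\ref{lem:cond} to each $z_i$ gives $\mathcal R(z)\ge0$. We will represent $g$ by a field satisfying \eqref{eq:sym}.

\emph{Construction of the field.} Since $\E g=0$, the Lax--Milgram theorem provides $\psi\in H^1(B)$ such that the field $v_i=\partial_i\psi/U_i''$ satisfies
\begin{equation}\label{eq:weak}
\E[v\cdot\nabla f]=\E[gf]\qquad\text{for all }f\in H^1(B).
\end{equation}
This Neumann problem has the diagonal coefficients $\nu^q/U_i''$, which are Lipschitz and bounded below. Reflect $\psi$, the coefficients and the right side evenly across the faces of $B$. The result solves an equation with Lipschitz coefficients on a torus, so $\psi\in H^2$ by (F4).

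The derivative $\partial_i\psi$ is odd across the two faces normal to the $i$th axis. Thus $v\in H^1$, and $v_i$ has zero trace on those faces. The field $v$ satisfies \eqref{eq:sym}, because for $i\ne j$ both sides equal $\partial_i\partial_j\psi$. By \eqref{eq:weak}, $g=\nabla^*v$, where
\[
\nabla^*v=v\cdot\nabla W-\operatorname{div}v.
\]

\emph{The quadratic form.} Suppose for a moment that each $v_i$ is smooth and vanishes near its two faces. Then $\partial_j\nabla^*v=\nabla^*\partial_jv+(\nabla^2W\,v)_j$, and two integrations by parts give
\begin{equation}\label{eq:bochner}
\E(\nabla^*v)^2=\E\sum_{i,j}\partial_jv_i\,\partial_iv_j+\E[v^T\nabla^2Wv].
\end{equation}
Such fields are $H^1$-dense among those with the stated zero traces, so \eqref{eq:bochner} holds for our $v$.

Each $\bar v_i$ vanishes at $a_i$ and $b_i$. Testing \eqref{eq:weak} with functions of $x_i$ gives $P_ig=U_i'\bar v_i-\bar v_i'$. By the one-dimensional case of \eqref{eq:bochner} and Jensen's inequality,
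\[
\E(P_ig)^2=\E(\bar v_i')^2+\E[U_i''\bar v_i^2]\le\E(\bar v_i')^2+\E[U_i''v_i^2].
\]
Since $\nabla^2W=\beta\nabla^2V+\alpha\,\mathrm{diag}(U_i'')$, we obtain
\begin{equation}\label{eq:Alower}
\A(g)\ge\beta\,\E[v^T\nabla^2Vv]+\mathcal R(v).
\end{equation}
If $g\ne0$ then $v\ne0$, and so $\A(g)>0$.

\emph{The affine field.} By \eqref{eq:weak} with $f=s\cdot\nabla V$,
\[
\E[g\,s\cdot\nabla V]=\E[v^T\nabla^2Vs]+\sum_i\sigma_i\,\E[v_i\,\partial_iV].
\]
Integration by parts gives
\[
\beta\,\E[v_i\,\partial_iV]=\E[v_i\,\partial_iW]-\alpha\,\E[\bar v_iU_i']
=\E\,\partial_iv_i-\alpha\,\E\,\bar v_i'.
\]
From the definition of $\mathcal R$,
\[
\mathcal R(v+s)=\mathcal R(v)+2\sum_i\sigma_i\bigl(\E\,\partial_iv_i-\alpha\,\E\,\bar v_i'\bigr)+\beta|\sigma|^2.
\]
These three identities and \eqref{eq:Alower} show that the left side of \eqref{eq:second} is at least
\[
\beta\,\E\bigl[(v+s)^T\nabla^2V(v+s)\bigr]+\mathcal R(v+s).
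\]
The field $v+s$ also satisfies \eqref{eq:sym}, so both terms are nonnegative.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stop}}
\label{sec:pf-stop}

\begin{proof}
Each final factor has the form $q_i=e^{-Q_i}\one_{J_i}$, with $Q_i$ a convex $C^2$ cubic spline, and satisfies \eqref{eq:edge}. Moreover, $Q_i=T+r$ up to a constant, where
\[
|T'|\le M,\qquad |T'''|\le M^4,\qquad \|r\|_{C^2(J_i)}\le\delta.
\]
Here $T$ is the function $S_i^q$ at the time when the factor was last replaced. If it was never replaced, take $T=r=0$. In particular $|Q_i'|\le2M$.

We claim that $|J_i|\ge1/M$. Otherwise $J_i$ has an endpoint inside $(-1,1)$, where $q_i\le2\eta$. This would give $1=\int q_i\le2\eta e^2/M$, which is false.

Let $\widetilde S$ be the spline computed for coordinate $i$ in the last sweep, and put $p=p_{J_i}$. No replacement was made, so $\Gamma(q_i)\le\Gamma(p)+6\delta$. The calculation in \eqref{eq:coord} shows that $\Gamma(q_i)-\Gamma(p)=D_\alpha(q_i\|p)$. By (F3),
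\[
\|q_i-p\|_1\le\sqrt{12M\delta}.
\]

On $J_i$, put $\ell=\log(q_i/p)$. It equals $\widetilde S-Q_i$ up to a constant, so $|\ell'|\le4M$. Let $\tau=\min\{1,\|\ell\|_\infty\}$. There is a subinterval of $J_i$ of length $\tau/(8M)$ on which $|\ell|\ge\tau/2$, and hence $|1-e^{-\ell}|\ge\tau/4$. Since $q_i\ge\eta/2$,
\[
\frac\eta2\cdot\frac\tau4\cdot\frac{\tau}{8M}\le\int q_i\,|1-e^{-\ell}|=\|q_i-p\|_1\le\sqrt{12M\delta}.
\]
With $\eta=M^{-3}$ and $\delta=M^{-100}$, this gives $\|\ell\|_\infty\le M^{-22}$.

Now let $f=\ell-(\widetilde S-S_i^q)+r$, where $q$ is the final product. Up to a constant, $f=S_i^q-T$. Thus $\|f\|_\infty\le2M^{-22}$ and $\|f'''\|_\infty\le2M^4$. There is an absolute constant $c_0$ such that, for $0<\rho\le\min\{1,|J_i|\}$,
\[
\|f\|_{C^2(J_i)}\le c_0\bigl(\rho^{-2}\|f\|_\infty+\rho\,\|f'''\|_\infty\bigr).
\]
To see this, compare $f$ with its quadratic Taylor polynomial on each subinterval of length $\rho$, and use the equivalence of norms on quadratics. Taking $\rho=M^{-8}$ yields $\|f-r\|_{C^2(J_i)}\le M^{-3}$. Since $f-r$ equals $S_i^q-Q_i$ up to a constant, the lemma follows.
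\end{proof}

\subsection{Proof of Lemma \ref{lem:implement}}
\label{sec:pf-implement}

\begin{proof}
Replacing $V$ by $\widehat V$ changes $S_i^q$ by at most $h^3/2$ on $[-2,2]$. The resulting integrand is log-concave on a box, and its logarithm is $M^{O(1)}$-Lipschitz. Apply (F5) with relative error $\beta h^3/4$ at each grid point $kh\in[-2,2]$, $k\in\mathbb Z$. By a union bound, in the stated time we obtain numbers $y_k$ with $|y_k-S_i^q(kh)|\le h^3$ for all these $k$.

Let $\chi$ be the centered cubic B-spline, and set
\[
\widetilde S(t)=\sum_ky_k\,\chi(t/h-k),\qquad t\in[-1,1].
\]
For $j=0,1,2$, the derivative $\widetilde S^{(j)}(t)$ is a convex combination of $j$th difference quotients of the $y_k$, taken at grid points within $2h$ of $t$. By \eqref{eq:Sbounds}, it differs from $(S_i^q)^{(j)}(t)$ by $O(hM^4+h^{3-j})$, which is at most $\delta$. This implements Step 1.

For Step 2, an exact minimizer of $\Gamma(p_J)$ satisfies \eqref{eq:edge} with $\eta$ in place of both $\eta/2$ and $2\eta$. Its length is at least $1/M$, by the argument in Sec.~\ref{sec:pf-stop}. On intervals of length at least $1/(2M)$ we have $p_J=O(M)$. There, both $\Gamma(p_J)$ and the endpoint values of $\log p_J$ are $O(M)$-Lipschitz functions of the endpoints.

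Consequently, a grid of mesh at most $\delta M^{-2}$ that includes $\pm1$ contains the endpoints of an interval that is $\delta/4$-optimal and satisfies \eqref{eq:edge} with the constants $3\eta/4$ and $3\eta/2$. An exhaustive search over pairs of grid points therefore completes Step 2. This search and Step 3 require only one-dimensional integrals of functions with $M^{O(1)}$-Lipschitz logarithms, to relative error $M^{-O(1)}$. Riemann sums compute these in polynomial time.
\end{proof}

\end{document}
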